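# Well-Conditioned Universal Approximation by Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows are universal approximators, but the known constructions have nearly singular Jacobians when the data lie close to a low-dimensional set. It has been an open question which distributions admit well-conditioned flows, and how much padding with Gaussian noise can help. We consider an arbitrary distribution on a cube in $\mathbb R^d$, observed with Gaussian noise of level $\varepsilon$. We show that it is within total variation distance $\delta$ of a flow whose Jacobian has condition number polynomial in $d$, $\log(1/\varepsilon)$ and $1/\delta$ at every point. No padding is needed, and on any prescribed compact set the bound is attained by affine coupling flows. Padding governs the absolute size of the singular values. For $s$-dimensional data and $k$ padding coordinates, the optimal bi-Lipschitz constant is $\varepsilon^{-(d-s)/(d+k)}$ up to logarithmic factors. In the worst case, no amount of padding removes these factors. For data near a manifold with a global chart, enough padding gives a constant that is independent of $\varepsilon$ and $\delta$.

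## 1 Introduction

A central task in generative modeling is to represent a distribution as a transformation of simple noise. Normalizing flows use an invertible transformation, which makes the likelihood available in closed form. Affine coupling flows (Dinh et al., 2017) are the most common examples. Both training and sampling require the transformation and its inverse to be numerically stable, and failures of stability are well documented (Behrmann et al., 2021).

The difficulty is greatest when the data lie within a small distance $\varepsilon$ of a low-dimensional set. The obvious flow contracts the normal directions by $\varepsilon$, leaves the others alone, and has condition number $1/\varepsilon$. Some degeneration is unavoidable. Cornish et al. (2020) showed that in a fixed dimension the bi-Lipschitz constant diverges when the support of the limiting target is not homeomorphic to that of the noise. Verine et al. (2023) gave quantitative lower bounds from regions of high and low density, and Salmona et al. (2022) gave lower bounds from separated modes.

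On the positive side, universality of affine couplings was established by Huang et al. (2020), Teshima et al. (2020) and Koehler et al. (2021), without useful control of the Jacobian. Koehler et al. also observed that padding the data with independent Gaussian coordinates improves conditioning in practice. Lee et al. (2021) asked which distributions can be approximated by well-conditioned affine coupling flows. They treated smooth, strongly log-concave targets with Gaussian padding. Their bounds hold on a compact set and are polynomial in the condition number of the Hessian of the log-density, hence polynomial in $1/\varepsilon$ for a Gaussian of thickness $\varepsilon$. Draxler et al. (2024) and Iske and Schönlieb (2026) obtained further approximation theorems. To our knowledge, no earlier construction for general targets improves on polynomial dependence on $1/\varepsilon$, or matches the lower bounds.

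This paper answers the question up to factors polynomial in the dimension, $\log(1/\varepsilon)$ and $1/\delta$, where $\delta$ is the total variation error. It goes beyond earlier work in four respects. First, no shape constraint is placed on the target, and the condition number of the Jacobian is only polylogarithmic in $1/\varepsilon$. Second, the elementary lower bound obtained by comparing volumes is shown to be nearly attained for each target, which determines the exact exponent gained by padding. Third, we prove a logarithmic lower bound that holds for every amount of padding. Fourth, we show that thinness alone costs only a constant when the padding is unlimited. The results concern expressive power. We do not bound network size or study training.

## 2 Methods

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. A *flow* is an orientation-preserving $C^\infty$ diffeomorphism $T$ of $\mathbb R^n$, and it generates the pushforward $T_\#\gamma_n$. The orientation is no restriction, since a reflection preserves $\gamma_n$. For a probability measure $\mu$ on $[-1,1]^d$, the noisy and padded target is
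$$P_{\varepsilon,k}=\big(\mu*N(0,\varepsilon^2I_d)\big)\otimes\gamma_k,\qquad n=d+k .$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Balanced flows

A box is a product of closed intervals. Fix a small $\eta>0$. To *split* a box along an axis with fraction $p$, cut it perpendicularly to that axis into boxes of relative volumes $p$ and $1-p$. Then shrink each of them about its center by the factor $1-2\eta$. The construction has two stages.

**Stage 1.** We build two binary trees of boxes. The data boxes $Q_w$ are split with fraction $1/2$ along the axes in cyclic order. The latent boxes $A_w$ are split according to the target probabilities of the corresponding data boxes. A latent box is always split along a *longest* side, whichever axis is used in the data space.

**Stage 2.** We connect the trees one generation at a time. Suppose that the current map sends $A_w$ affinely onto $Q_w$. Inside $Q_w$, a quarter turn aligns the longest latent direction with the axis that is about to be split. A one-dimensional stretch then gives the two children their masses. Both operations are interpolated to the identity in the margins created by shrinking, and later generations leave these margins untouched.

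*Rationale.* The change of variables formula fixes the product of the singular values of the Jacobian, but not the individual values. The quarter turns spread the required compression evenly over all $n$ latent directions. The accumulated linear map is read off from the shapes of $A_w$ and $Q_w$, so it stays well conditioned. Each point meets at most one margin, so the cost of interpolation is paid only once.

**Remark 1.** Dyadic redistribution of mass goes back to Rivière and Ye (1996) and McMullen (1998). In those constructions, distortions multiply across generations. Controlling aspect ratios by the choice of cuts is familiar from hierarchical partitions; see de Berg et al. (2013). The new ingredient is the use of local rotations to realize these cuts by one diffeomorphism.

### 2.2 Implementation

Fix a partition of the coordinates into two nonempty blocks, $x=(x',x'')$. An *affine coupling layer* is a map
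$$(x',x'')\mapsto\big(e^{a(x'')}\odot x'+b(x''),\,x''\big)$$
with smooth $a$ and $b$, or the same map with the blocks exchanged. An affine coupling flow is a finite composition of such layers. The next statement is a real version of the approximation argument of Andersén and Lempert (1992), and we include its proof.

**Proposition 1.** *Let $n\ge2$. For every flow $T$, there are affine coupling flows $T_j$ such that $T_j\to T$ in $C^1$ on compact sets and $\mathrm{TV}(T_{j\#}\gamma_n,T_\#\gamma_n)\to0$.*

Thus every upper bound below on the singular values or their ratio also holds for affine coupling flows on any prescribed compact set. The loss is a factor of two in the bound and an arbitrarily small increase in the error.

## 3 Theoretical Properties

### 3.1 Definition of conditioning

**Definition 1.** The *condition number* and the *bi-Lipschitz constant* of a flow are
$$\operatorname{cond}(T)=\sup_z\frac{\sigma_{\max}(DT(z))}{\sigma_{\min}(DT(z))},\qquad B(T)=\max\{\operatorname{Lip}(T),\operatorname{Lip}(T^{-1})\}.$$

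The first quantity compares singular values at a single point. The second also controls their size, and $\operatorname{cond}(T)\le B(T)^2$.

### 3.2 Connection between conditioning and the target density

Let $P$ have density $\rho$, and define the density quantile
$$H_\alpha=\min\{H:P(\rho>H)\le\alpha\}.$$
The following volume bound is of the type used by Verine et al. (2023). If $L'=\operatorname{Lip}(T^{-1})$, the density of $T_\#\gamma_n$ is at most $(L'/\sqrt{2\pi})^n\le (L')^n/2$. The set $E=\{\rho>(L')^n\}$ therefore satisfies $T_\#\gamma_n(E)\le P(E)/2$. Hence
$$\mathrm{TV}(T_\#\gamma_n,P)\le\delta\quad\Longrightarrow\quad\operatorname{Lip}(T^{-1})\ge H_{2\delta}^{1/n}.\tag{1}$$

### 3.3 Upper and lower bounds

The conditions and proofs are collected in the Appendix. Conditions 1 and 2 introduce a radius $R$ that captures all but $\delta$ of the mass, and a bound $V$ on $\int|\nabla\rho|$.

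**Theorem 1.** *Let $n\ge2$ and $0<\delta\le1/8$. Suppose that Conditions 1 and 2 hold, and put $\Lambda=(n\log(2+RV)/\delta)^C$. There is a flow $T$ with $\mathrm{TV}(T_\#\gamma_n,P)\le3\delta$ and*
$$\operatorname{cond}(T)\le\Lambda,\qquad \operatorname{Lip}(T)\le\Lambda R,\qquad\operatorname{Lip}(T^{-1})\le\Lambda H_\delta^{1/n}.$$

The roughness of the target enters $\Lambda$ only through a logarithm. The last bound matches (1) for each individual target, apart from $\Lambda$ and a constant factor in the quantile level.

**Corollary 1.** *Let $\mu$ be any probability measure on $[-1,1]^d$. Let $n=d+k\ge2$, $0<\varepsilon\le1/2$ and $0<\delta\le1/8$, and put $\Lambda=(n\log(1/\varepsilon)/\delta)^C$. There is a flow $T$ with $\mathrm{TV}(T_\#\gamma_n,P_{\varepsilon,k})\le\delta$ and*
$$\operatorname{cond}(T)\le\Lambda,\qquad\operatorname{Lip}(T)\le\Lambda,\qquad\operatorname{Lip}(T^{-1})\le\Lambda\,\varepsilon^{-d/(d+k)}.$$
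*In particular, $k=\lceil d\log_2(1/\varepsilon)\rceil$ gives $B(T)\le(d\log(1/\varepsilon)/\delta)^C$.*

The exponent can be determined exactly when $\mu$ has dimension $s$ in the sense of Condition 3.

**Corollary 2.** *Suppose that Condition 3 holds, $d+k\ge2$ and $0<\delta\le1/8$. Let $B^*(\varepsilon)$ be the infimum of $B(T)$ over flows with $\mathrm{TV}(T_\#\gamma_{d+k},P_{\varepsilon,k})\le\delta$. There are $c_1,c_2>0$, depending on $\mu,d,k,\delta$, such that for all $0<\varepsilon\le1/2$,*
$$c_1\,\varepsilon^{-\frac{d-s}{d+k}}\le B^*(\varepsilon)\le c_2\,\varepsilon^{-\frac{d-s}{d+k}}\log^C(1/\varepsilon).$$

Even without padding, the optimal exponent is $(d-s)/d$, which is smaller than the exponent one of the obvious flow when $s>0$.

The volume bound becomes trivial as $k\to\infty$. A different obstruction survives.

**Theorem 2.** *Let $\mu$ be the middle-thirds Cantor measure on the first coordinate axis of $\mathbb R^d$. Let $0<\varepsilon\le1/128$ and $0<\delta\le1/16$. For every $k\ge0$, every flow with $\mathrm{TV}(T_\#\gamma_{d+k},P_{\varepsilon,k})\le\delta$ satisfies*
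$$\operatorname{Lip}(T)\operatorname{Lip}(T^{-1})\ge\frac{\lfloor\frac12\log_3(1/\varepsilon)\rfloor}{48(\delta+16\varepsilon)}.$$

For fixed $d$ and $\varepsilon\le\delta$, the worst-case optimal bi-Lipschitz constant under unlimited padding therefore lies between two positive powers of $\log(1/\varepsilon)/\delta$, up to constants. We do not determine the exact power. Theorem 2 concerns the global constants and makes no claim about $\operatorname{cond}(T)$.

## 4 Accommodating manifold data

The example in Theorem 2 has gaps at many scales. We now consider targets that are thin but have no such gaps. They have the form $F_\#N(0,\Sigma)$, where $F$ is a flow on $\mathbb R^d$. When $\Sigma=\operatorname{diag}(I_s,\varepsilon^2I_{d-s})$, this law is concentrated near the manifold $F(\mathbb R^s\times\{0\})$.

**Theorem 3.** *Let $F$ be a flow on $\mathbb R^d$ and let $0\prec\Sigma\preceq I_d$. For every $\delta>0$, there are $k$ and a flow $T$ on $\mathbb R^{d+k}$ such that*
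$$\mathrm{TV}\big(T_\#\gamma_{d+k},\,F_\#N(0,\Sigma)\otimes\gamma_k\big)\le\delta,\qquad B(T)\le C\,B(F).$$

The constant does not depend on $d$, $\Sigma$ or $\delta$, although $k$ does. The proof first shows that a large block of Gaussian noise contains a nearly independent coordinate of any prescribed small variance, after a change of variables with bounded distortion. We use several blocks, with geometrically decreasing variances, and shift these coordinates from each block to the next. The narrowest coordinate is released, and the blocks are restored. This shift is a finite analogue of the decomposition method of Pełczyński (1960).

## Appendix

### A.1 Conditions

**Condition 1.** $P([-R,R]^n)\ge1-\delta$.

**Condition 2.** $P$ has a density $\rho\in W^{1,1}(\mathbb R^n)$ with $\int|\nabla\rho|\le V$.

**Condition 3.** There are $s\in[0,d]$ and $c_0\ge1$ such that, for every $0<r\le1$, each ball of radius $r$ centered in the support of $\mu$ has measure between $r^s/c_0$ and $c_0r^s$.

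Conditions 1 and 2 only fix the largest and smallest relevant scales. Condition 3 covers densities bounded above and below on compact $s$-dimensional submanifolds, as well as standard self-similar fractals.

### A.2 Supporting Lemmas

Call an invertible affine map *axial* if its linear part permutes the coordinate axes. Let $D_0(l,p)$ and $D_1(l,p)$ be the lower and upper boxes obtained by splitting $[0,1]^n$ along axis $l$ at position $p$.

**Lemma 1.** *Let $\eta\le1/(4n)$, $p\in[\eta,1-\eta]$ and $i,l\in\{1,\dots,n\}$. There is a flow $F$, equal to the identity outside a compact subset of $(0,1)^n$, with $B(F)\le\eta^{-C}$. For $b=0,1$, it maps $D_b(l,p)$ onto $D_b(i,1/2)$ by an axial map.*

*Proof.* Put $I_\eta=[\eta^2,1-\eta^2]$. All the boxes in question lie in $I_\eta^n$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, equal to one on $I_\eta$, and with $|\chi'|\le2\eta^{-2}$.

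We first construct the quarter turn, which is omitted if $l=i$. Choose a smooth increasing bijection $g$ of $\mathbb R$ that is the identity outside $(0,1)$, equals $\frac12+\frac14(x-\frac12)$ on $I_\eta$, and satisfies $1/8\le g'\le\eta^{-2}$. The map $S=(g,g)$ sends $I_\eta^2$ into the disc of radius $1/4$ about $(\frac12,\frac12)$.

Fix a smooth $\psi$ with $\psi(r)=1$ for $r\le1/4$ and $\psi(r)=0$ for $r\ge1/3$. Let $O_a$ rotate the circle of radius $r$ about $(\frac12,\frac12)$ clockwise through the angle $a\psi(r)\pi/2$. Act on $(x_i,x_l)$ by
$$S^{-1}\circ O_a\circ S,\qquad a=\prod_{j\ne i,l}\chi(x_j),$$
and leave the other coordinates fixed. This defines a flow supported in a compact subset of $(0,1)^n$. Its inverse is obtained by replacing $a$ with $-a$, and both derivatives are bounded by $\eta^{-C}$. On $I_\eta^n$, it acts as $(x_i,x_l)\mapsto(x_l,1-x_i)$. It therefore maps $D_b(l,p)$ onto $D_b(i,p)$.

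Next, consider the piecewise linear bijection of $[0,1]$ that has one break and sends $p$ to $1/2$. Its slopes lie in $[1/2,1/(2\eta)]$. Modify it outside the two intervals that define the boxes $D_b(i,p)$, so as to obtain a smooth $\tau$ with $1/4\le\tau'\le1/\eta$ that is the identity outside a compact subset of $(0,1)$. Apply
$$x_i\mapsto x_i+\big(\tau(x_i)-x_i\big)\prod_{j\ne i}\chi(x_j).$$
The derivative in $x_i$ lies in $[1/4,1/\eta]$, and the other partial derivatives are bounded by $2\eta^{-2}$. This is therefore a flow with bi-Lipschitz constant at most $\eta^{-C}$. It maps $D_b(i,p)$ axially onto $D_b(i,1/2)$. The composition of the two maps has the stated properties. $\square$

The next lemma is standard Gaussian smoothing; see Pisier (1986) and Ledoux (1994).

**Lemma 2.** *Let $f:\mathbb R^n\to[-1,1]$ be Lipschitz and let $a>0$. There is $u:\mathbb R^n\to[-1,1]$ with $\operatorname{Lip}(u)\le1/a$ and $\int|f-u|\,d\gamma_n\le a\int|\nabla f|\,d\gamma_n$.*

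*Proof.* Let $Z,Z'$ be independent standard Gaussian vectors. Put $\theta=\min(a,\pi/2)$ and $u(z)=\mathbb Ef(z\cos\theta+Z'\sin\theta)$. For a unit vector $e$, integration by parts gives
$$|\partial_eu|\le\cot\theta\cdot\mathbb E|\langle e,Z'\rangle|\le1/a.$$
The vector $Z_t=Z\cos t+Z'\sin t$ and its derivative $\dot Z_t$ are independent standard Gaussian vectors. Hence
$$\mathbb E|f(Z)-u(Z)|\le\int_0^\theta\mathbb E|\langle\nabla f(Z_t),\dot Z_t\rangle|\,dt\le\theta\,\mathbb E|\nabla f(Z)|.\qquad\square$$

**Lemma 3.** *For every $\sigma\in(0,1/2]$ and $\delta\in(0,1)$, there are an integer $M$, a probability measure $\pi$ on $\mathbb R^M$, and a flow $\Psi$ on $\mathbb R^{1+M}$ such that*
$$B(\Psi)\le C,\qquad\mathrm{TV}\big(\Psi_\#\gamma_{1+M},\,N(0,\sigma^2)\otimes\pi\big)\le\delta.$$

*Proof.* Put $\omega^2=\sigma^{-2}-1\ge3$. Fix a smooth, compactly supported $\zeta$ that equals one on $[-4,4]$, and set
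$$b(v)=c\,\zeta(v)\sin(\omega v),\qquad q(v)=vb(v)-b'(v).$$
Integration by parts gives $\int q\,d\gamma_1=0$ and $\int q^2d\gamma_1=\int(b^2+b'^2)\,d\gamma_1$. The last integral lies between two absolute positive multiples of $c^2\omega^2$. Choose $c>0$ so that it equals $\omega^2$. Then $\|b\|_\infty\le C$ and $\|q'\|_\infty\le C\omega^2$.

Let $a_M(w)=M^{1/4}\tanh(w/M^{1/4})$ and $S(y)=M^{-1/2}\sum_{i=1}^Mq(y_i)$. Define $\Psi$ as the composition
$$(w,v)\mapsto(w,y)\mapsto\big(w-\sigma^2S(y),\,y\big),\qquad y_i=v_i+\frac{a_M(w)\,b(v_i)}{\sqrt M}.$$
For large $M$, we have $\partial y_i/\partial v_i\in[1/2,3/2]$. Also, $|\partial_wy|\le\|b\|_\infty\le C$ and $|\sigma^2\nabla S|\le\sigma^2\|q'\|_\infty\le C$. Both maps are triangular, so $\Psi$ is a flow with $B(\Psi)\le C$.

We identify the law of $(w,y)$ by a local asymptotic normality expansion (compare van der Vaart, 1998). Let $\ell_\theta$ be the density of $(\mathrm{id}+\theta b)_\#\gamma_1$ relative to $\gamma_1$. For small $\theta$, it is jointly smooth and equals one outside a fixed compact set. Uniformly in its argument,
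$$\ell_\theta=1+\theta q+\theta^2r+O(|\theta|^3),$$
where $r$ is bounded, and $\int r\,d\gamma_1=0$ because $\int\ell_\theta\,d\gamma_1=1$.

The density of $(w,y)$ relative to $\gamma_{1+M}$ is $L_M=\prod_i\ell_{a_M(w)/\sqrt M}(y_i)$. Under $\gamma_{1+M}$, the law of large numbers gives
$$\log L_M=wS-\omega^2w^2/2+o_P(1).$$
Here $S$ is independent of $w$ and converges in law to $N(0,\omega^2)$. Thus $L_M$ converges in law to a variable of mean one. Since $L_M\ge0$ and $\mathbb EL_M=1$, the sequence is uniformly integrable.

Put $L_M'=\exp(wS-\omega^2w^2/2)\mathbf 1\{|S|\le A\}$. For fixed $A$, these functions are uniformly bounded, and
$$\mathbb E|L_M-L_M'|\le\mathbb E\big[L_M\mathbf 1\{|S|>A\}\big]+o(1).$$
By uniform integrability and $\mathbb ES^2=\omega^2$, we can choose $A$ and then $M$ so that this is at most $\delta$. The probability measure with density proportional to $L'_M$ is then within total variation distance $\delta$ of the law of $(w,y)$.

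Under that measure, completing the square shows that $w$ given $y$ is $N(\sigma^2S(y),\sigma^2)$. Therefore $w-\sigma^2S(y)$ is $N(0,\sigma^2)$ and independent of $y$. Take $\pi$ to be the law of $y$ under that measure. $\square$

### A.3 Proof of Theorem 1

Set
$$J=\lceil\log_2(2+8\sqrt n\,RV/\delta)\rceil,\qquad N=nJ,\qquad\eta=\frac{\delta}{18nN}.$$
Every fixed power of $1/\eta$ is bounded by a quantity of the form $\Lambda$. We write $|A|$ for the volume of a box and $|w|$ for the length of a binary word. There are five steps.

*Step 1. The data boxes.*

Let $Q_\emptyset=[-2R,2R]^n+u$ with $u\in[-R,R]^n$. For $|w|=t<N$, obtain $Q_{w0}$ and $Q_{w1}$ by splitting $Q_w$ with fraction $1/2$ along the axis $i_t=1+(t\bmod n)$. The sides of each box differ by a factor of at most two. The leaves, which have $|w|=N$, are cubes of side at most $4R2^{-J}$.

The union $K$ of the leaves is a product set. Each of its factors omits length at most $4R\cdot2N\eta$ from the corresponding side of $Q_\emptyset$. If $u$ is uniform on $[-R,R]^n$, a fixed point of $[-R,R]^n$ therefore lies outside $K$ with probability at most $4nN\eta$. Fix $u$ such that $P([-R,R]^n\setminus K)\le4nN\eta$.

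Let $\nu$ be the restriction of $P$ to $K\cap\{\rho\le H_\delta\}$. Its total mass $m$ satisfies
$$m\ge1-2\delta-4nN\eta\ge1/2.\tag{2}$$

*Step 2. Pruning.*

Declare the root active. For an active $w$ with $|w|=t<N$, put $\pi_b=\nu(Q_{wb})/\nu(Q_w)$. Since $\nu$ is carried by $K$, we have $\pi_0+\pi_1=1$. Declare $wb$ active if
$$\pi_b\ge\eta\quad\text{and}\quad\nu(Q_{wb})\ge\eta2^{-(t+1)}.$$
Inactive words have no active descendants. Each of the two tests discards mass at most $\eta$ in each generation. Thus
$$\sum_{w\text{ active leaf}}\nu(Q_w)\ge m-2N\eta.\tag{3}$$

Let $p_{w0}$ be the point of $[\eta,1-\eta]$ nearest to $\pi_0$, and let $p_{w1}=1-p_{w0}$. Every active child satisfies
$$(1-\eta)\pi_b\le p_{wb}\le\pi_b.\tag{4}$$

*Step 3. The latent boxes and the map.*

We construct flows $U_0,\dots,U_N$ and boxes $A_w$ such that $U_t$ maps $A_w$ axially onto $Q_w$ for every active $w$ of length $t$. Start with $A_\emptyset=[0,1]^n$ and the dilation and translation $U_0$ that takes it onto $Q_\emptyset$.

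Given $U_t$ and an active $w$ of length $t$, let $l$ be the axis to which $U_t$ sends a longest side of $A_w$. Identify $Q_w$ with the unit cube by a translation and a positive diagonal scaling. Let $F_w$ be the map of Lemma 1 with parameters $(i_t,l,p_{w0})$. The identification changes derivative norms by a factor of at most two, so $B(F_w)\le\eta^{-C}$.

Let $F_t$ equal $F_w$ on each active $Q_w$ of generation $t$, and the identity elsewhere. These boxes are disjoint, so $F_t$ is a flow. Put
$$U_{t+1}=F_t\circ U_t,\qquad A_{wb}=U_{t+1}^{-1}(Q_{wb}).$$
By Lemma 1, $A_{w0}$ and $A_{w1}$ arise by splitting $A_w$ along a longest side with fractions $p_{w0}$ and $p_{w1}$, and $U_{t+1}$ is axial on each. This completes the induction.

Every side of $A_w$ is at least $\eta$ times its longest side. Indeed, suppose that the longest side is $a$ and all sides lie in $[\eta a,a]$. They still lie in this interval after a longest side is multiplied by a number in $[\eta,1]$. The subsequent shrinking does not change their ratios.

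For active $w$, the volume $|A_w|$ is $(1-2\eta)^{n|w|}$ times the product of the fractions along $w$. By (4),
$$(1-3nN\eta)\frac{\nu(Q_w)}m\le|A_w|\le\frac{\nu(Q_w)}m.\tag{5}$$
It follows that $\eta2^{-|w|}/2\le|A_w|\le2H_\delta|Q_w|$. Since $|Q_w|\le(4R)^n2^{-|w|}$, the number $\lambda_w=(|Q_w|/|A_w|)^{1/n}$ satisfies
$$\tfrac12H_\delta^{-1/n}\le\lambda_w\le8R/\eta.\tag{6}$$

Let $M_w$ be the linear part of $U_{|w|}$ on $A_w$. Its singular values are ratios of sides of $Q_w$ to sides of $A_w$. By the two bounds on aspect ratios, they lie in $[\eta\lambda_w/2,\,2\lambda_w/\eta]$.

*Step 4. The singular values.*

For $z\in A_\emptyset$, let $w$ be the longest active word with $z\in A_w$, and put $t=|w|$. If $t=N$, then $DU_N(z)=M_w$.

If $t<N$, the point $U_{t+1}(z)$ lies in no active box of generation $t+1$, because those boxes are the images of the corresponding latent boxes. It then lies in no active box of any later generation. All later maps are the identity near this point, and
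$$DU_N(z)=DF_w(U_t(z))\,M_w.$$
For $z\notin A_\emptyset$, we have $DU_N(z)=M_\emptyset$. In every case, the singular values of $DU_N(z)$ lie in $[\eta^C\lambda_w,\eta^{-C}\lambda_w]$ for a single active $w$.

Let $\Phi$ be the standard normal distribution function. Since $\Phi'\ge\frac12\min(\Phi,1-\Phi)$, there is a smooth $h:\mathbb R\to\mathbb R$ that equals $\Phi$ on $\Phi^{-1}(I_\eta)$ and satisfies $\eta^2/4\le h'\le1$ everywhere. Define
$$T(z)=U_N\big(h(z_1),\dots,h(z_n)\big).$$
This is a flow, and its singular values obey the same bounds with a larger $C$. Hence $\operatorname{cond}(T)\le\eta^{-C}$. By (6), $\operatorname{Lip}(T)\le\eta^{-C}R$ and $\operatorname{Lip}(T^{-1})\le\eta^{-C}H_\delta^{1/n}$.

*Step 5. The approximation error.*

All latent leaves lie in $I_\eta^n$, where the image of $\gamma_n$ under the coordinatewise map $h$ has density one. Thus $T_\#\gamma_n$ has constant density $|A_w|/|Q_w|$ on each active leaf $Q_w$.

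Let $\bar\rho_w$ be the mean of $\rho$ on that leaf. Averaging one coordinate at a time gives
$$\int_{Q_w}|\rho-\bar\rho_w|\le4R2^{-J}\sqrt n\int_{Q_w}|\nabla\rho|.$$
These errors sum to at most $\delta/2$. The integral of the minimum of two probability densities is one minus their total variation distance. Using (2), (3) and (5), we obtain
$$
\begin{aligned}
1-\mathrm{TV}(T_\#\gamma_n,P)&\ge\sum_{w\text{ active leaf}}\min\{|A_w|,P(Q_w)\}-\delta/2\\
&\ge(1-3nN\eta)(m-2N\eta)-\delta/2\\
&\ge1-2\delta-9nN\eta-\delta/2=1-3\delta.\qquad\square
\end{aligned}
$$

### A.4 Proof of Corollary 1

Apply Theorem 1 with $\delta/3$ in place of $\delta$. A union bound gives Condition 1 with $R=1+\sqrt{2\log(6n/\delta)}$. Differentiating the Gaussian kernel gives $\int|\nabla\rho|\le\sqrt n/\varepsilon$. Finally, $\rho\le\varepsilon^{-d}$, so $H_{\delta/3}\le\varepsilon^{-d}$. The factor $R$ is absorbed into $\Lambda$. For $k=\lceil d\log_2(1/\varepsilon)\rceil$, we have $\varepsilon^{-d/(d+k)}\le2$. $\square$

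### A.5 Proof of Corollary 2

Here the constants $c,c'$ may depend on $\mu,d,k$. Condition 3 implies that every ball of radius $r>0$, with any center, has measure at most $c'r^s$. Summing the Gaussian kernel over annuli of width $\varepsilon$ gives $\rho\le c'\varepsilon^{s-d}$. The proof of Corollary 1, with this bound on $H_{\delta/3}$, gives the upper bound.

For the lower bound, write a sample from $P_{\varepsilon,k}$ as $(X+\varepsilon G,G')$, with $X\sim\mu$ and $(G,G')\sim\gamma_n$. The ball of radius $\varepsilon$ about $X$ has $\mu$-measure at least $\varepsilon^s/c_0$. Therefore
$$\rho(X+\varepsilon G,G')\ge c\,\varepsilon^{s-d}\exp\{-(|G|+1)^2/2-|G'|^2/2\}.$$
The event $|G|^2+|G'|^2\le2n$ has probability at least $1/2>2\delta$. Hence $H_{2\delta}\ge c\,\varepsilon^{s-d}$ with a smaller $c$, and (1) gives the result. $\square$

### A.6 Proof of Theorem 2

We show that each scale forces the flow to put some mass in the gaps of the Cantor set $\mathcal C$. The estimate at a single scale is related to the inequalities between transport cost and perimeter in De Ponti and Farinelli (2022).

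Put $n=d+k$, $L=\operatorname{Lip}(T)$, $L'=\operatorname{Lip}(T^{-1})$, $Q=T_\#\gamma_n$ and $J=\lfloor\frac12\log_3(1/\varepsilon)\rfloor$. A sample $Y\sim P_{\varepsilon,k}$ has first coordinate
$$Y_1=\sum_{j\ge1}2b_j3^{-j}+\varepsilon G.$$
The $b_j$ are fair bits, $G$ is standard normal, and these variables are independent of each other and of the other coordinates.

Let $E=\{y:\operatorname{dist}(y_1,\mathcal C)>\sqrt\varepsilon/4\}$. Chebyshev's inequality gives $\Pr(\varepsilon|G|>\sqrt\varepsilon/4)\le16\varepsilon$, and therefore
$$Q(E)\le\delta+16\varepsilon.\tag{7}$$

*Step 1. Test functions.*

For $1\le j\le J$, put $r_j=3^{-j}\ge\sqrt\varepsilon$. The digit $b_j$ is constant on each Cantor interval of generation $j$. Define $\varphi_j=2b_j-1$ on the $r_j/4$-neighborhood of each such interval. Interpolate linearly across the rest of each gap, and extend by constants at both ends.

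On a gap of length $3^{-i}$, we have $|\varphi_j'|\le4\cdot3^i$ if $j\ge i$, and $\varphi_j'=0$ if $j<i$. All these derivatives vanish almost everywhere within distance $\sqrt\varepsilon/4$ of $\mathcal C$. Summing a geometric series gives, almost everywhere,
$$\sum_{j=1}^Jr_j|\varphi_j'(y_1)|\le6\cdot\mathbf 1_E(y).\tag{8}$$

*Step 2. The cost of one scale.*

Fix $j$, and obtain $Y'$ from $Y$ by flipping $b_j$. Then $Y'\sim P_{\varepsilon,k}$ and $|Y-Y'|=2r_j$. The vectors $Z=T^{-1}(Y)$ and $Z'=T^{-1}(Y')$ satisfy $|Z-Z'|\le2r_jL'$. Each has a law within total variation distance $\delta$ of $\gamma_n$.

Let $f=\varphi_j\circ T_1$, where $T_1$ is the first component of $T$. When $\varepsilon|G|\le\sqrt\varepsilon/4$, we have $|f(Z)-f(Z')|=2$. Take $u$ from Lemma 2 with $a=4r_jL'$. Since $0\le|f-u|\le2$,
$$
\begin{aligned}
2(1-16\varepsilon)&\le\mathbb E|f(Z)-u(Z)|+\mathbb E|u(Z)-u(Z')|+\mathbb E|u(Z')-f(Z')|\\
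&\le2\Big(4r_jL'\int|\nabla f|\,d\gamma_n+2\delta\Big)+\frac12.
\end{aligned}
$$
Now use $32\varepsilon\le1/4$, $4\delta\le1/4$ and $|\nabla f|\le L|\varphi_j'\circ T_1|$. This gives
$$1\le8LL'\int r_j|\varphi_j'(y_1)|\,dQ(y).$$

Summing over $j$ and applying (7) and (8) yields $J\le48LL'(\delta+16\varepsilon)$. $\square$

### A.7 Proof of Theorem 3

We may assume $\delta<1$. First consider the one-dimensional target $N(0,\varepsilon^2)$ with $\varepsilon\le1/2$. Put $J=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\sigma_j=\varepsilon^{j/J}$ for $0\le j\le J$. Then $\sigma_j/\sigma_{j-1}\in[1/4,1/2]$. For $1\le j\le J$, take $\Psi_j$ and $\pi_j$ from Lemma 3, with standard deviation $\sigma_j$ and error $\delta/(2J)$.

Start with a standard normal variable $w_0$ and $J$ independent Gaussian blocks of the required dimensions. Apply three maps in turn:

1. Apply $\Psi_j$ to block $j$, and call its output $(w_j,y_j)$.
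2. Replace $(w_0,\dots,w_J)$ by $(x,w_1',\dots,w_J')$, where $x=\pm w_J$ and $w_j'=(\sigma_j/\sigma_{j-1})w_{j-1}$. Choose the sign that preserves orientation.
3. Apply $\Psi_j^{-1}$ to $(w_j',y_j)$ for each $j$.

The first and third maps act on disjoint blocks, so their bi-Lipschitz constants are at most $C$. The second is linear, with singular values in $[1/4,1]$. The composition therefore has bi-Lipschitz constant bounded by an absolute constant.

After the first map, the law is within $\delta/2$ of
$$N(0,1)\otimes\bigotimes_{j=1}^J\big(N(0,\sigma_j^2)\otimes\pi_j\big).$$
The second map turns this product into the same product with first factor $N(0,\varepsilon^2)$. The third map takes that law to within $\delta/2$ of $N(0,\varepsilon^2)\otimes\gamma_k$, where $k$ is the total dimension of the blocks. This proves the one-dimensional case.

In general, write $\Sigma=O\operatorname{diag}(\varepsilon_1^2,\dots,\varepsilon_d^2)O^\top$ with a rotation $O$. Treat each $\varepsilon_i\le1/2$ as above, with its own padding and with error $\delta/d$. Treat each $\varepsilon_i>1/2$ by linear scaling. These maps act on disjoint blocks, so the bi-Lipschitz constant of their product is still at most $C$. Finally, apply $F\circ O$ to the data coordinates. $\square$

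### A.8 Proof of Proposition 1

Let $\mathcal G$ be the group of affine coupling flows. We may assume that coordinates $1$ and $n$ belong to different blocks.

*Step 1. Affine maps.*

Let $E_{ij}$ denote the matrix units. The group $\mathcal G$ contains the translations, the positive diagonal matrices, and $I+tE_{ij}$ for $i,j$ in different blocks. If $i\ne j$ lie in the same block and $l$ lies in the other, then $I+tE_{ij}$ is the commutator of $I+tE_{il}$ and $I+E_{lj}$. Hence $\mathcal G$ contains every affine map with positive determinant.

*Step 2. Polynomial vector fields.*

Call a vector field *elementary* if, in some linear coordinates $y$, it has the form
$$y_n^j(\alpha y_1+\beta y_n+\kappa)\,\partial_{y_1}.$$
The change of coordinates can be given positive determinant by reversing $y_1$. In these coordinates, the time-$t$ map of the field is an affine coupling layer. By Step 1, it belongs to $\mathcal G$ in the original coordinates.

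Every polynomial field is a finite sum of fields $\lambda(x)^mv$, where $\lambda$ is a linear form and $v$ is a vector. If $m=0$ or $\lambda(v)=0$, such a field is elementary. Otherwise, it is a multiple of $a^m\partial_a$ in suitable linear coordinates $(a,b,\dots)$.

The fields
$$X_t=(a+tb)^{m-1}a\,(\partial_b-t\partial_a)$$
are elementary, with $y_1=b$ and $y_n=a+tb$. They depend polynomially on $t$, so their linear span contains
$$\frac{d}{dt}X_t\Big|_{t=0}=(m-1)a^{m-1}b\,\partial_b-a^m\partial_a.$$
The field $a^{m-1}b\,\partial_b$ is also elementary. Thus every polynomial field is a finite sum of elementary fields.

*Step 3. Approximation.*

By Step 1, we may assume that $T(0)=0$ and $DT(0)=I$. The maps $x\mapsto T(tx)/t$ form a smooth isotopy from the identity to $T$, generated by a smooth time-dependent vector field.

Fix a ball. On a compact neighborhood of the trajectories that start in this ball, approximate the field in $C^1$, uniformly in time, by fields that are polynomial in space and piecewise constant in time. By Grönwall's inequality, the time-one maps converge in $C^1$ on the ball. On each time interval, decompose the polynomial field as in Step 2. The Lie–Trotter product formula for smooth fields converges in $C^1$ on compact sets where the solution exists, and so gives approximations by elements of $\mathcal G$. A diagonal choice over growing balls gives $T_j\to T$ in $C^1$ on compact sets.

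By the inverse function theorem, $T_j^{-1}(y)\to T^{-1}(y)$ for every $y$. The generated densities therefore converge pointwise, and Scheffé's lemma gives convergence in total variation. $\square$
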